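\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,left=3.2cm,right=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,paralist,dsfont}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\id}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gum}{\textnormal{Gum}}
\newcommand{\diff}{{\,\mathrm{d}}}
\newcommand{\weak}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The maximal deviation of a gradually varying mean]
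{A short proof of the Gumbel limit for the maximal deviation of a gradually varying mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether the smooth mean of a time series leaves a corridor around a benchmark can be tested by estimating the largest distance between the two. B\"ucher, Dette and Heinrichs showed that the standardized estimator has a Gumbel limit whose location is determined by the Lebesgue measure of the set where this distance is attained, and that it tends to $-\infty$ if the measure is zero. We give a short proof which treats all cases of their theorem at once. Apart from textbook facts, it quotes only a Brownian approximation of partial sums, which the original proof needs as well. No result on Gaussian extremes is assumed: two first moment bounds on an interval of fixed length suffice. The argument uses nothing about the shape of the extremal set, so the concavity assumption of the original theorem can be dropped.
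\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

If the mean $\mu$ of a time series $X_{i,n}=\mu(i/n)+\eps_i$ drifts smoothly, the size of the drift is often of more interest than its mere presence. Given a benchmark $g(\mu)$, for example a historical average, and a tolerance $\Delta\ge0$, this leads to the hypotheses
\begin{equation}\label{hyp}
H_0:\ d_\infty=\sup_{t\in[x_0,x_1]}|\mu(t)-g(\mu)|\le\Delta
\qquad\text{vs.}\qquad H_1:\ d_\infty>\Delta .
\end{equation}
\citet{BDH} base a test for \eqref{hyp} on a plug-in estimator $\hat d_{\infty,n}$. Their main result, Theorem~3.1, describes its limit distribution in terms of the set $\Ec$ on which the supremum is attained. (Numbering and comparisons refer to the arXiv version of that paper.) The purpose of the present note is to simplify the proof of this theorem.

The original proof combines an expansion from \citet{DW} with a Gaussian approximation from \citet{Zhou}. It then obtains a Gumbel limit for Gaussian maxima over finite unions of intervals by adapting \citet{Proksch}, whose argument rests on the extreme value theory of \citet{Piterbarg}. Three cases are distinguished. For $d_\infty=0$ the Gaussian limit applies directly. If $d_\infty>0$ and $\Ec$ has positive measure, one proposition treats the maximum over $\Ec$, and a second one removes its complement by a comparison of independent blocks. If $\Ec$ is a null set, a further limit theorem for shrinking sets of near-extremal points is invoked, and local concavity of $|\mu-g(\mu)|$ serves to verify Piterbarg's blowing up condition for these sets. In later work, \citet{Heinrichs} extends the theory to time-varying variances and to derivatives, for extremal sets consisting of finitely many intervals and points. \citet{BD} and \citet{Bastian} test hypotheses of the type \eqref{hyp} with different statistics.

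We do not restrict the supremum to $\Ec$ or to any set near $\Ec$. Instead, we cut the time axis into cells of twice the bandwidth and bound the probability that the statistic exceeds its threshold in a given cell. The upper bound is the classical one of \citet{Rice}. The lower bound counts only those times in $\Ec$ at which the absolute value of the Gaussian noise sets a record. Since a running maximum passes each level only once, nothing is counted twice and no second moment is needed. Since the count is an integral over time, it is proportional to Lebesgue measure, however irregular the set may be. On intervals the two bounds match, which shows that neighbouring cells rarely exceed together. All other cells are independent, and the theorem follows.

Each of these devices has a history. The passage from a kernel estimator to a Gaussian moving average follows \citet{BR} and \citet{WZ}. Our lower bound is a version of the record method of \citet{Rychlik90}, which is related to the first passage formula of \citet{Durbin}; see also \citet{Rychlik89} for two barriers and Proposition~1 of \citet{Harper} for a discrete counterpart. The closest result for irregular index sets that we know is due to \citet{AW}, who find the tail of the maximum for fields with $C^3$ paths from the first two moments of the number of local maxima. The inclusion--exclusion step for adjacent intervals is familiar from the double sum method \citep{Piterbarg}, and our last step is an elementary case of Poisson approximation for $m$-dependent events \citep{Watson,AGG}. What we add is the observation that these devices can be applied directly to the statistic, drift included, and then replace both the extreme value theory and the case distinction. We prove each of them in the form in which it is used.

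Section~\ref{sec2} introduces the estimator and the assumptions. The theorem is stated and discussed in Section~\ref{sec3}, and its complete proof is given in the appendix. We write $\weak$ for convergence in distribution, $\lambda$ for Lebesgue measure and $z_+=\max(z,0)$. Unspecified limits refer to $n\to\infty$.

\section{The model and mathematical preliminaries}\label{sec2}

We adopt the setting and notation of \citet{BDH}. The observations are
\[
X_{i,n}=\mu(i/n)+\eps_i,\qquad i=1,\dots,n .
\]
Fix $0\le x_0<x_1\le1$, put $d(t)=\mu(t)-g(\mu)$, and define the sets of extremal points by
\[
\Ec^\pm=\{t\in[x_0,x_1]:\pm d(t)=d_\infty\},\qquad \Ec=\Ec^+\cup\Ec^- .
\]
For a kernel $K$ and a bandwidth $b$, the local linear estimator $\hat\mu_b(t)$ is the intercept $\beta_0$ in the minimizer of
\begin{equation}\label{ls}
(\beta_0,\beta_1)\mapsto\sum_{i=1}^n\big\{X_{i,n}-\beta_0-\beta_1(\tfrac in-t)\big\}^2K\Big(\frac{i/n-t}{b}\Big).
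\end{equation}
Its Jackknife version is $\tilde\mu_{h_n}=2\hat\mu_{h_n/\sqrt2}-\hat\mu_{h_n}$. With an estimator $\hat g_n$ of $g(\mu)$ and the interval $I_n=[x_0\vee h_n,x_1\wedge(1-h_n)]$, let
\[
\hat d_{\infty,n}=\sup_{t\in I_n}|\tilde\mu_{h_n}(t)-\hat g_n|,
\qquad d_{\infty,n}=\sup_{t\in I_n}|d(t)| .
\]

\begin{assumption}\label{a:K}
The function $K:\R\to\R$ is even and Lipschitz continuous, vanishes outside $[-1,1]$ and has integral one.
\end{assumption}

Serial dependence is measured as in \citet{Wu05}.

\begin{assumption}\label{a:eps}
We have $\eps_i=G(\dots,\eta_{i-1},\eta_i)$ for an i.i.d.\ sequence $(\eta_i)_{i\in\Z}$, with $\ex\eps_0=0$ and $\ex\eps_0^4<\infty$. If $\eps_i^*$ arises from $\eps_i$ on replacing $\eta_0$ by an independent copy, then $\delta_4(i)=(\ex|\eps_i-\eps_i^*|^4)^{1/4}=\Oc(\chi^i)$ for some $\chi\in(0,1)$. Moreover, $\sigma^2=\sum_{i\in\Z}\textnormal{Cov}(\eps_0,\eps_i)>0$.
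\end{assumption}

\begin{assumption}\label{a:mu}
The derivative $\mu''$ exists and is Lipschitz continuous on $[0,1]$.
\end{assumption}

\begin{assumption}\label{a:g}
$|\hat g_n-g(\mu)|=o_\pr\big((nh_n|\log h_n|)^{-1/2}\big)$.
\end{assumption}

\begin{remark}\label{rem:K}
These are the assumptions of \citet{BDH}, except that they take $K$ twice differentiable, which implies our Lipschitz condition. As in their paper, it is understood that the estimator is well defined, that is, \eqref{ls} has a unique minimizer for $t\in I_n$ and large $n$. This forces
\[
\kappa:=\int y^2K(y)\diff y>0,
\]
even if $K$ takes negative values. Indeed, the coefficient of $\beta_1^2$ in \eqref{ls} must be positive, and its average over $t$ in a subinterval of $I_n$ of length $1/n$ is $nb^3\kappa$.
\end{remark}

\section{Weak convergence of $\hat d_{\infty,n}$ for arbitrary extremal sets}\label{sec3}

Let $K^*(y)=2\sqrt2K(\sqrt2y)-K(y)$ and $\Lambda_K=\|(K^*)'\|_2/\|K^*\|_2$. Define
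\begin{equation}\label{ell}
a_n=\frac{\sqrt{nh_n}}{\sigma\|K^*\|_2},\qquad
\ell_n=\sqrt{2\log\Big(\frac{\Lambda_K\lambda(I_n)}{2\pi h_n}\Big)}\sim\sqrt{2|\log h_n|},
\end{equation}
and consider the standardized statistic
\[
T_n=\ell_na_n(\hat d_{\infty,n}-d_{\infty,n})-\ell_n^2 .
\]
The Gumbel law $\Gum_a$ has distribution function $x\mapsto\exp(-e^{-(x-a)})$.

\begin{theorem}\label{main}
Let Assumptions \ref{a:K}--\ref{a:g} be satisfied, and let
\begin{equation}\label{bw}
h_n\to0,\quad nh_n\to\infty,\quad nh_n^7|\log h_n|\to0,\quad
\frac{|\log h_n|\log^4n}{n^{1/2}h_n}=\Oc(1).
\end{equation}
Then, for every $x\in\R$,
\begin{equation}\label{limit}
\pr(T_n\le x)\to\exp\Big\{-\frac{\lambda(\Ec^+)+\lambda(\Ec^-)}{x_1-x_0}\,e^{-x}\Big\}.
\end{equation}
In particular:
\begin{compactenum}[(1)]
\item $T_n\weak\Gum_{\log\{\lambda(\Ec)/(x_1-x_0)\}}$ if $d_\infty>0$ and $\lambda(\Ec)>0$;
\item $T_n\weak\Gum_{\log2}$ if $d_\infty=0$;
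\item $T_n\to-\infty$ in probability if $\lambda(\Ec)=0$.
\end{compactenum}
\end{theorem}

The three cases are read off from \eqref{limit}: the sets $\Ec^+$ and $\Ec^-$ are disjoint if $d_\infty>0$, and both equal $[x_0,x_1]$ if $d_\infty=0$. Together they form Theorem~3.1 of \citet{BDH}, where (3) carries the additional condition that $d$ is concave near $\Ec^+$ and convex near $\Ec^-$.

\begin{remark}~
\begin{compactenum}[(i)]
\item The original statement of (1) does not assume concavity, but its proof writes $\Ec^+$ as a finite union of intervals, a property derived there from concavity. Smoothness alone does not give this. Every non-empty compact $A\subset[x_0,x_1]$, for instance a Cantor set of positive measure, is the zero set of a smooth $f:[0,1]\to[0,1]$, and $\mu=1-f$, $g=0$ yield $\Ec=A$. The proof below covers such sets.
\item If $\lambda(I_n)$ in \eqref{ell} is replaced by numbers $L_n\to L\in(0,\infty)$, the same proof gives \eqref{limit} with $L$ in place of $x_1-x_0$; only \eqref{tau} changes. In case (1), the choice $L=\lambda(\Ec)$ gives the limit $\Gum_0$ that underlies the refined test in Section~4 of \citet{BDH}.
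\end{compactenum}
\end{remark}

\appendix
\section{Proofs}

\subsection{Preliminaries}

We abbreviate $h=h_n$. Let $k=K^*/\|K^*\|_2$, let $W$ be a two-sided standard Brownian motion, and set
\begin{equation}\label{Z}
Z(s)=\int k(y-s)\diff W(y)=-\int_{-1}^1k'(y)W(s+y)\diff y,\qquad s\in\R .
\end{equation}
This is a continuous, centered, stationary Gaussian process with unit variance.

The one result we quote is Theorem~2.1 with Corollary~2.1(ii) of \citet{BLW}. It concerns centered sequences $\eps_i=G(\dots,\eta_{i-1},\eta_i)$ with finite fourth moment and $\sum_{i\ge j}\delta_4(i)=\Oc(j^{-1}(\log j)^{-A})$ for some $A>3/2$. Such a sequence can be realized on one probability space with a standard Brownian motion $B$ so that, with $S(y)=\sum_{1\le i\le y}\eps_i$, we have $S(n)-\sigma B(n)=o(n^{1/4})$ almost surely. This applies under Assumption~\ref{a:eps}, and we work on that space. Of the rate we use only $o_\pr(n^{1/4}\log^2n)$, which is also what the original proof quotes.

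The maximum of $n$ identically distributed non-negative variables with finite fourth moment is $\Oc_\pr(n^{1/4})$. Applying this to the $|\eps_i|$ and to the oscillations of $B$ on unit intervals, we obtain
\begin{equation}\label{sip}
\max_{i\le n}|X_{i,n}|+\sup_{0\le y\le n}|S(y)-\sigma B(y)|=o_\pr(\gamma_n),
\qquad\gamma_n=n^{1/4}\log^2n .
\end{equation}

\begin{proposition}\label{p:approx}
Under the assumptions of Theorem~\ref{main}, there are processes $Z_n$ with the law of $Z$ such that
\[
\ell_n\sup_{t\in I_n}\big|a_n\{\tilde\mu_h(t)-\mu(t)\}-Z_n(t/h)\big|=o_\pr(1).
\]
\end{proposition}

\begin{proof}
All error terms are uniform in $t\in I_n$. For $b\in\{h,h/\sqrt2\}$, put $y_i=(i/n-t)/b$ and $s_j=(nb)^{-1}\sum_iy_i^jK(y_i)$. Solving the normal equations of \eqref{ls} gives
\[
\hat\mu_b(t)=\frac1{nb}\sum_{i=1}^n\frac{s_2-s_1y_i}{s_0s_2-s_1^2}\,K(y_i)X_{i,n}.
\]
The $s_j$ are Riemann sums of Lipschitz functions, so $(s_0,s_1,s_2)=(1,0,\kappa)+\Oc(1/(nh))$. As $\kappa>0$, the fraction inside the sum is $1+\Oc(1/(nh))$ for $|y_i|\le1$. Hence, by \eqref{sip},
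\[
\tilde\mu_h(t)=\frac1{nh}\sum_{i=1}^nK^*\Big(\frac{i/n-t}h\Big)\{\mu(i/n)+\eps_i\}+o_\pr\Big(\frac{\gamma_n}{nh}\Big).
\]
The moments of $K^*$ of order $0,1,2$ are $1,0,0$. By Taylor's formula, the terms $\mu(i/n)$ therefore contribute
\[
\int K^*(y)\mu(t+hy)\diff y+\Oc\Big(\frac1{nh}\Big)=\mu(t)+\Oc\Big(h^3+\frac1{nh}\Big).
\]
By integration by parts and \eqref{sip}, the terms $\eps_i$ contribute
\[
-\frac1{nh}\int_{-1}^1(K^*)'(y)S(nt+nhy)\diff y=\frac{Z_n(t/h)}{a_n}+o_\pr\Big(\frac{\gamma_n}{nh}\Big),
\]
where $Z_n$ is given by \eqref{Z} with $W(y)=B(nhy)/\sqrt{nh}$ and $B$ extended to a two-sided Brownian motion. After multiplication by $\ell_na_n$, the total error is $\Oc(\ell_n\sqrt{nh^7})+o_\pr(\ell_n\gamma_n/\sqrt{nh})$, which is $o_\pr(1)$ by \eqref{bw}.
\end{proof}

We need three elementary properties of $Z$.
\begin{compactenum}[(a)]
\item The covariance $r(v)=\int k(y)k(y+v)\diff y$ is continuous and vanishes for $|v|\ge2$. For $v\ne0$ we have $|r(v)|<1$ by the Cauchy--Schwarz inequality, because $k$ has compact support and so $k(\cdot+v)\ne\pm k$. Also $r'(0)=0$, because $1-r(v)=\frac12\|k(\cdot+v)-k\|_2^2=\Oc(v^2)$.
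\item By Fubini's theorem for Wiener integrals, $Z$ is a primitive of the process $s\mapsto-\int k'(y-s)\diff W(y)$. Its paths are thus locally absolutely continuous. For almost every $s$, and then by stationarity for every $s$, the derivative $Z'(s)$ exists almost surely and has law $\mathcal N(0,\Lambda_K^2)$.
\item The process $Y(v)=Z(v)-r(v)Z(0)$ is uncorrelated with $Z(0)$, hence independent of it. It satisfies $Y(0)=0$ and $Y'(0)=Z'(0)$.
\end{compactenum}
With $\varphi$ denoting the standard normal density, define
\[
\psi(u)=\varphi(u)\,\ex[Z'(0)_+]=\frac{\Lambda_K}{2\pi}e^{-u^2/2}.
\]

\begin{proposition}\label{p:local}
As $u\to\infty$,
\begin{equation}\label{up}
\pr\Big(\max_{[0,2]}Z>u\Big)\le\{2+o(1)\}\psi(u).
\end{equation}
Moreover, uniformly over all compact sets $A^+,A^-\subset[0,4]$, which may overlap or be empty,
\begin{equation}\label{low}
\pr\Big(\sup_{A^+}Z>u\ \text{ or }\ \sup_{A^-}(-Z)>u\Big)\ge\{1-o(1)\}\{\lambda(A^+)+\lambda(A^-)\}\psi(u).
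\end{equation}
\end{proposition}

\begin{proof}
Let $u,\delta>0$ and $J=(u,u+\delta)$. Both bounds come from the substitution rule $\int_a^b\id_J(f)f'\diff s=\int_{f(a)}^{f(b)}\id_J(z)\diff z$ for absolutely continuous $f$.

A path with $Z(0)\le u$ and $\max_{[0,2]}Z\ge u+\delta$ traverses $J$, so that $\int_0^2\id_J(Z)(Z')_+\diff s\ge\delta$. By (c), this integral has expectation at most $2\delta\psi(u)$. Markov's inequality and $\delta\downarrow0$ give
\[
\pr\Big(\max_{[0,2]}Z>u\Big)\le\pr(Z(0)>u)+2\psi(u),
\]
and \eqref{up} follows from $\pr(Z(0)>u)\le\varphi(u)/u$.

For \eqref{low}, consider the running maximum $M(s)=\max_{[0,s]}|Z|$, which is non-decreasing and absolutely continuous, and the two disjoint sets of record times
\[
R^\pm=\big\{s\in A^\pm:\ \pm Z(s)\in J\ \text{ and }\ |Z|\le|Z(s)|\text{ on }[s-4,s]\big\}.
\]
The function $M\mp Z$ is non-negative on $[0,4]$ and vanishes on $R^\pm$. Hence $\pm Z'=M'\ge0$ almost everywhere on $R^\pm$, and
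\[
\int_{R^+}(Z')_+\diff s+\int_{R^-}(-Z')_+\diff s\le\int_0^4\id_J(M)M'\diff s\le\delta .
\]
The left-hand side is zero outside the event in \eqref{low}, whose probability we call $p$. Take expectations, using stationarity, the symmetry of the law of $Z$, and (c). This yields
\[
\{\lambda(A^+)+\lambda(A^-)\}\int_J\varphi(z)\,\ex[Y'(0)_+\id_{D_z}]\diff z\le\delta p,
\]
where
\[
D_z=\big\{-z(1+r)\le Y\le z(1-r)\text{ on }[-4,0]\big\}
\]
is the event that $|Y+zr|\le z$ on $[-4,0]$. The events $D_z$ increase with $z$, so $\delta\downarrow0$ gives
\[
p\ge\{\lambda(A^+)+\lambda(A^-)\}\,\varphi(u)\,\ex[Y'(0)_+\id_{D_u}].
\]
If $Y'(0)>0$, then $Y\le0$ on some interval $[-\theta,0]$ with $0<\theta<4$. Furthermore, $Y$ is bounded on $[-4,0]$, while by (a) the function $1-r$ has a positive minimum on $[-4,-\theta]$ and $1+r$ has a positive minimum on $[-4,0]$. Thus every path with $Y'(0)>0$ belongs to $D_u$ for large $u$. By monotone convergence, $\ex[Y'(0)_+\id_{D_u}]\to\ex[Z'(0)_+]$, which proves \eqref{low}.
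\end{proof}

\subsection{Proofs for Section \ref{sec3}}

\begin{proof}[Proof of Theorem \ref{main}]
By Assumption~\ref{a:g}, replacing $\hat g_n$ with $g(\mu)$ changes $T_n$ by $o_\pr(1)$. Proposition~\ref{p:approx} then gives $T_n=\ell_n(H_n-\ell_n)+o_\pr(1)$, where
\[
H_n=\max_{t\in I_n}|Z_n(t/h)+a_nd(t)|-a_nd_{\infty,n}.
\]
Fix $x\in\R$, and put $u=\ell_n+x/\ell_n$ and $m=\lambda(\Ec^+)+\lambda(\Ec^-)$. By \eqref{ell},
\begin{equation}\label{tau}
\frac{\psi(u)}h=\frac{e^{-x-x^2/(2\ell_n^2)}}{\lambda(I_n)}\to\tau:=\frac{e^{-x}}{x_1-x_0}.
\end{equation}
Since the limit in \eqref{limit} is continuous in $x$, it suffices to show that $\pr(H_n\le u)\to e^{-\tau m}$.

Cut $I_n$ into $N=\Oc(1/h)$ consecutive closed cells $C_1,\dots,C_N$ of length $2h$, the last one possibly shorter. Let $b_n^\pm=a_n(d_{\infty,n}\mp d)$, which is non-negative on $I_n$. Then $\{H_n>u\}$ is the union of the events
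\[
F_j=\big\{Z_n(t/h)>u+b_n^+(t)\ \text{ or }\ {-Z_n(t/h)}>u+b_n^-(t)\ \text{ for some }t\in C_j\big\}.
\]
Write $p_j=\pr(F_j)$.

\smallskip
\emph{Step 1: $\sum_jp_j\to\tau m$.}
The function $b_n^\pm$ vanishes on $\Ec^\pm\cap I_n$. Applying \eqref{low} and stationarity to the sets $h^{-1}(\Ec^\pm\cap C_j)$, we get
\[
\sum_jp_j\ge\{1-o(1)\}\frac{\psi(u)}h\big\{\lambda(\Ec^+\cap I_n)+\lambda(\Ec^-\cap I_n)\big\}\to\tau m .
\]
For the converse, let $f_n^\pm$ be the step function that equals $\exp(-u\min_{C_j}b_n^\pm)$ in the interior of $C_j$, $j=1,\dots,N$, and zero elsewhere. By \eqref{up} and the inequality $\psi(u+b)\le\psi(u)e^{-ub}$,
\[
\sum_jp_j\le\{1+o(1)\}\frac{\psi(u)}h\Big\{\int_{x_0}^{x_1}(f_n^++f_n^-)\diff t+4h\Big\},
\]
where $4h$ accounts for the last cell. We have $0\le f_n^\pm\le1$. Moreover, $f_n^\pm(t)\to0$ for $t\notin\Ec^\pm$, because $d$ is continuous, $d_{\infty,n}\to d_\infty$ and $ua_n\to\infty$. By dominated convergence the integral is at most $m+o(1)$, and the claim follows.

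\smallskip
\emph{Step 2: $p_j=\Oc(h)$ and $\pr(F_{j-1}\cap F_j)=o(h)$, uniformly in $j$.}
On $F_j$, the process $|Z_n|$ exceeds $u$ somewhere in $h^{-1}C_j$. Hence \eqref{up} gives
\[
p_j\le\pr\Big(\max_{[0,2]}|Z|>u\Big)\le\{4+o(1)\}\psi(u).
\]
By inclusion--exclusion, and by \eqref{low} with $A^+=A^-=[0,4]$,
\begin{align*}
\pr(F_{j-1}\cap F_j)&\le2\,\pr\Big(\max_{[0,2]}|Z|>u\Big)-\pr\Big(\max_{[0,4]}|Z|>u\Big)\\
&\le\{8+o(1)\}\psi(u)-\{8-o(1)\}\psi(u).
\end{align*}
Both claims now follow from \eqref{tau}.

\smallskip
\emph{Step 3: Conclusion.}
Let $q_j=\pr(F_1^c\cap\dots\cap F_j^c)$, so that $q_0=1$ and $q_1=1-p_1$. For $j\ge2$, property (a) shows that $F_j$ is independent of $(F_1,\dots,F_{j-2})$, whence
\[
p_jq_{j-2}=\pr(F_1^c\cap\dots\cap F_{j-2}^c\cap F_j).
\]
This number differs from $q_{j-1}-q_j$ by at most $\pr(F_{j-1}\cap F_j)$, and from $p_jq_{j-1}$ by at most $p_jp_{j-1}$. By Step~2, uniformly in $j$,
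\[
q_j=(1-p_j)q_{j-1}+o(h)=e^{-p_j}q_{j-1}+o(h).
\]
Iterating $N=\Oc(1/h)$ times and using Step~1, we arrive at
\[
\pr(H_n\le u)=q_N=\exp\Big(-\sum_jp_j\Big)+o(1)\to e^{-\tau m}.\qedhere
\]
\end{proof}

\end{document}
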